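# The Highest Probability of Finding a Global Minimizer on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers how likely a gradient-based method can be to find a global minimizer of a quadratic function subject to $X^TX=I_p$, $X\in\mathbb R^{n\times p}$, at a fixed relative accuracy. A randomized subspace scheme is given which uses $O(p^3\log n)$ gradient evaluations and succeeds with probability $e^{-O(p^2)}$, independently of $n$. The order $p^2$ is then shown to be optimal. Any method that makes $N\le n^{1-\eta}$ evaluations, whatever its update scheme, stepsizes and computing power, succeeds with probability $O(N^2e^{-cp^2}+e^{-n^c})$ on some sum of heterogeneous quadratic forms. Consequently, global minimization of such sums has a threshold at $p\asymp\sqrt{\log n}$. Below it, $n^{o(1)}$ evaluations suffice. Above it, $n^{1-o(1)}$ are necessary, although $n$ evaluations reveal the entire objective.

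## 1 Introduction

We consider the problem

$$\min_{X\in\mathbb R^{n\times p}}\ \mathcal F(X)=\langle X,\mathcal AX\rangle+2\langle B,X\rangle,\quad\text{s.t.}\quad X^TX=I_p,\tag{1.1}$$

where $\mathcal A$ is a symmetric linear operator on $\mathbb R^{n\times p}$. The feasible set $\mathcal S_{n,p}$ is the Stiefel manifold. Problem (1.1) includes the linear eigenvalue problem, Procrustes problems, and the optimization of sums of heterogeneous quadratic forms [3, 6, 11],

$$\min_{X=[x_1,\dots,x_p]}\ \sum_{i=1}^px_i^TA_ix_i,\quad\text{s.t.}\quad X^TX=I_p.\tag{1.2}$$

Large instances are usually treated by feasible methods, which access $\mathcal F$ through its values and gradients and move by a constraint preserving update scheme [1, 13, 21]. Jiang and Dai [13] placed many such schemes in one framework, and their method found nearly global solutions of a test family of type (1.2). They asked which scheme reaches a global minimizer with the largest probability and in the shortest time, and they suggested subspace techniques as a way forward. The standard complexity theory of these methods [7] concerns stationary points and does not address this question.

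For $p=1$ the answer is known. Randomized Lanczos-type methods find a global minimizer to fixed accuracy with $O(\log n)$ products [9, 12, 14], and this order is necessary [18]; see also [8]. These algorithms rely on hidden convexity, as does their extension to the generalized trust region subproblem [20]. For general $p$, semidefinite relaxations are exact under additional assumptions [11, 19], but (1.1) is NP-hard [15]. For fixed $p$ it can be solved in polynomial time by algorithms that read all of $\mathcal A$ [4, 5]. These results do not determine how many gradients are needed, or how likely a short run can be to succeed.

In this paper we answer the question in the worst-case sense, with $p$ allowed to grow with $n$.

Firstly, we give a subspace scheme which succeeds on every instance of (1.1) with probability $e^{-O(p^2)}$ after $O(p^3\log n)$ evaluations. It guesses two symmetric $p$-by-$p$ matrices, computes one part $X$ of the solution in a Krylov subspace, and computes the other part in the null space of $X^T$.

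Secondly, and this is the main result, we show that no method can improve the order $p^2$, even for problem (1.2). The bound is unconditional. It covers adaptive randomized methods, feasible or not, with up to $n^{1-\eta}$ evaluations. As in Simchowitz, El Alaoui and Recht [18], we plant spikes in Gaussian matrices and use truncated likelihood ratios. Their bound is logarithmic in $n$, as it must be for a single eigenvalue problem. To reach a nearly linear bound, we plant many spikes that are individually too weak to detect, and couple them through the orthogonality constraint by an unknown key. We then prove that a run can test only polynomially many of the $e^{cp^2}$ keys.

Finally, we combine the two bounds. At a small fixed accuracy, the number of evaluations needed to solve (1.2) with probability $2/3$ is

$$n^{o(1)}\quad\text{if } p=o\big(\sqrt{\log n}\big),\qquad\qquad n^{1-o(1)}\quad\text{if } p/\sqrt{\log n}\to\infty .$$

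The model is described in §2 and the subspace scheme in §3. We construct the hard instances in §4 and prove the main result in §5. Conclusions are in §6, and three technical proofs are in the appendices.

*Notation:* The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm of a vector. The entrywise product is $\circ$. The space $\mathrm{Sym}_p$ of symmetric matrices has dimension $m=p(p+1)/2$. We write $\mathrm{polar}(X)$ for a nearest point to $X$ in $\mathcal S_{n,p}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Preliminaries

### 2.1 Methods and their success probability

Let $\mathsf Q$ be the class of objectives (1.1) with $\|\mathcal A\|_2\le1$ and $\|B\|_F\le\sqrt p$. Let $\mathsf H\subset\mathsf Q$ be the class of objectives (1.2) with all $\|A_i\|_2\le1$. Since $|\mathcal F|\le3p$ on $\mathcal S_{n,p}$, we call $X\in\mathcal S_{n,p}$ an *$\epsilon$-global minimizer* if

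$$\mathcal F(X)\le\mathcal F^*+\epsilon p,\qquad \mathcal F^*=\min_{\mathcal S_{n,p}}\mathcal F.$$

An *evaluation* at $X\in\mathbb R^{n\times p}$ returns $\mathcal F(X)$ and the gradient $2(\mathcal AX+B)$. A *method* chooses its evaluation points and its output as measurable functions of earlier answers and of its own random numbers. This covers every scheme in [13] with any stepsize rule, line search or restart strategy. It also covers methods that use Hessian-vector products.

For a class $\mathsf C$, define

$$P_{\mathsf C}(n,p,\epsilon,N)=\sup_{\text{methods}}\ \inf_{\mathcal F\in\mathsf C}\ \Pr(\text{the output is an $\epsilon$-global minimizer}),$$

where the methods make at most $N$ evaluations. Clearly $P_{\mathsf Q}\le P_{\mathsf H}$.

If $n\ge2p$, allowing only feasible evaluation points costs at most a factor of two and one initial pair of evaluations. Indeed, given $\|Z\|_2\le1$, choose $W$ with $Z^TW=0$ and $W^TW=I_p-Z^TZ$. Then $Z\pm W\in\mathcal S_{n,p}$, and the gradient is affine.

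### 2.2 Standard facts

A *GOE matrix* $G\in\mathrm{Sym}_d$ has independent centered Gaussian entries on and above the diagonal, of variance $2/d$ and $1/d$, respectively. We use the following facts.

**(F1)** [10] A GOE matrix satisfies $\Pr(\|G\|_2>3)\le2e^{-cd}$. For $r\le d$, the singular values of a $d$-by-$r$ standard Gaussian matrix lie within $\sqrt r+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$. An $r$-by-$r$ matrix of independent centered Gaussian entries of variance at most one has norm at most $C(\sqrt r+x)$ with the same probability.

**(F2)** [16, Ch. 5] If $O$ is a Haar orthogonal matrix of order $k\ge3$, then $\Pr(|\langle O,Z\rangle|>x)\le C\exp(-ckx^2/\|Z\|_F^2)$.

**(F3)** [14] Let $\mathcal H$ be symmetric of order $\nu$, with $\|\mathcal H\|_2\le L$ and $L\ge\epsilon$. With probability at least $1-\delta$, the randomized Lanczos method finds a unit vector with Rayleigh quotient at most $\lambda_{\min}(\mathcal H)+\epsilon$ using $O(\sqrt{L/\epsilon}\log(2\nu/\delta))$ products.

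## 3 A randomized subspace scheme

### 3.1 Splitting a global minimizer

Let $0<\epsilon\le1/4$, and set

$$\rho=5/\epsilon,\qquad T=\lceil25\rho^2p/\epsilon^2\rceil,\qquad\sigma=\epsilon/(8\rho Tp),\qquad k=\lceil2p/\sigma\rceil .$$

Put $r=\|X^TX-I_p\|_*$. Then $\|X-\mathrm{polar}(X)\|_F^2\le r$, and expanding $\mathcal F$ at the polar factor gives

$$\mathcal F(\mathrm{polar}(X))\le\mathcal F(X)+4\sqrt{pr}+r\le\mathcal F(X)+\rho\|X^TX-I_p\|_*+\epsilon p.\tag{3.1}$$

For $\Lambda\in\mathrm{Sym}_p$, write $\mathcal H_\Lambda X=\mathcal AX+X\Lambda$. Let $\Gamma$ be the linear map from symmetric operators on $\mathbb R^{n\times p}$ to $\mathrm{Sym}_p$ that sends $\langle W,\cdot\rangle W$ to $W^TW$. Consider

$$\Phi(X,\mathcal R)=\mathcal F(X)+\mathrm{tr}(\mathcal{AR})+\rho\|X^TX+\Gamma(\mathcal R)-I_p\|_*+4\epsilon\|X\|_F^2+\epsilon\,\mathrm{tr}\,\mathcal R$$

for $X\in\mathbb R^{n\times p}$ and $0\preceq\mathcal R\preceq\sigma I$. The operator $\mathcal R$ represents the part of a solution that can be spread over many directions.

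**Lemma 3.1.** *The function $\Phi$ has a minimizer $(X_*,\mathcal R)$. It satisfies $\Phi(X_*,\mathcal R)\le\mathcal F^*+4\epsilon p$ and $\|X_*\|_F^2+\mathrm{tr}\,\mathcal R\le2p$. Moreover, there is $\Lambda_*\in\mathrm{Sym}_p$ with $\|\Lambda_*\|_2\le\rho$ such that*

*(i) $(\mathcal H_{\Lambda_*}+4\epsilon I)X_*=-B$;*

*(ii) $\mathcal H_{\Lambda_*}$ has at most $k$ eigenvalues below $-\epsilon$.*

*Proof.* A global minimizer of (1.1), together with $\mathcal R=0$, gives the value $\mathcal F^*+4\epsilon p\le4p$. If $\mu=\|X\|_F^2+\mathrm{tr}\,\mathcal R>2p$, then $\Phi\ge\rho(\mu-p)-3\mu>4p$. This proves existence and the two bounds.

The first-order condition for a convex composite function provides a subgradient $\Lambda_*$ of $\rho\|\cdot\|_*$ such that (i) holds and $\mathcal R$ minimizes $\mathrm{tr}((\mathcal H_{\Lambda_*}+\epsilon I)\mathcal R)$ over $0\preceq\mathcal R\preceq\sigma I$. Hence $\mathcal R=\sigma I$ on the negative eigenspace of $\mathcal H_{\Lambda_*}+\epsilon I$. That space has dimension at most $\mathrm{tr}\,\mathcal R/\sigma\le k$. ∎

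### 3.2 The scheme and its success probability

**Algorithm 3.1** (Randomized subspace scheme)

**Step 0.** Set $D=\lceil C\epsilon^{-1}\log(n/\epsilon)\rceil$, where $C$ is a large absolute constant.

**Step 1.** Draw $\Lambda,Z\in\mathrm{Sym}_p$ independently and uniformly from $\{\|\Lambda\|_2\le2\rho\}$ and $\{\|Z\|_*\le3p\}$.

**Step 2.** Draw standard Gaussian $\Omega_1,\dots,\Omega_{k+2}\in\mathbb R^{n\times p}$. Form
$$\mathcal K=\mathrm{span}\{\mathcal H_\Lambda^jB,\ \mathcal H_\Lambda^j\Omega_i:\ 0\le j\le D,\ i\le k+2\}.$$

**Step 3.** Let $X$ minimize $\Psi(X)=\mathcal F(X)+\rho\|X^TX+Z-I_p\|_*$ over $\mathcal K$.

**Step 4.** Set $Y_1=0$. For $t=1,\dots,T$, let $\mathcal N_t$ be the space of all $W$ with
$$X^TW=0,\quad\langle\mathcal AX+B,W\rangle=0,\quad W_j^TW=0,\quad\langle\mathcal AW_j,W\rangle=0\quad(j<t).$$
Use (F3), with $\delta=1/(4T)$, to find $W_t$ that minimizes $\langle W,\mathcal H_{Y_t}W\rangle$ over $\{W\in\mathcal N_t:\|W\|_F^2\le2p\}$ to within $\epsilon p$. Let $Y_{t+1}$ be the Euclidean projection of $Y_t+\frac{\epsilon}{25p}(W_t^TW_t-Z)$ onto $\{Y\in\mathrm{Sym}_p:\|Y\|_2\le\rho\}$.

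**Step 5.** Set $W=T^{-1/2}\sum_tW_t$ and return $\mathrm{polar}(X+W)$.

Step 3 is a nonconvex problem of dimension $O(kD)$. It needs no evaluations once $\mathcal A$ is known on $\mathcal K$, and we do not bound its arithmetic cost. The next lemma uses the usual polynomial filtering argument for block Krylov methods [9, 17]. See Appendix A for its proof.

**Lemma 3.2.** *If $\|\Lambda-\Lambda_*\|_2\le\epsilon^3$, then $\mathrm{dist}(X_*,\mathcal K)\le C\epsilon^2\sqrt p$ with probability at least $3/4$.*

**Theorem 3.3.** *There is an absolute constant $C$ such that, for all $1\le p\le n$ and $0<\epsilon\le1/4$,*

$$P_{\mathsf Q}(n,p,\epsilon,N)\ge(\epsilon/C)^{6p^2}\qquad\text{whenever}\qquad N\ge Cp^3\epsilon^{-7}\log(n/\epsilon).$$

*Proof.* Algorithm 3.1 makes $O((k+T)D)=O(p^3\epsilon^{-7}\log(n/\epsilon))$ evaluations. Since $\|\Gamma(\mathcal R)\|_*\le2p$, a comparison of volumes shows that Step 1 achieves

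$$\|\Lambda-\Lambda_*\|_2\le\epsilon^3,\qquad\|Z-\Gamma(\mathcal R)\|_*\le\epsilon^2p$$

with probability $(\epsilon^6/30)^m$. Given this event, the conclusion of Lemma 3.2 holds and all Lanczos calls succeed with probability at least $1/2$. Assume that all of this happens. Then

$$\Psi(X)+\mathrm{tr}(\mathcal{AR})\le\Phi(X_*,\mathcal R)+C\epsilon p\le\mathcal F^*+C\epsilon p.\tag{3.2}$$

Let $\mathcal P_t$ be the orthogonal projector onto $\mathcal N_t$, whose codimension is at most $2Tp^2$. Then $\|\mathcal R-\mathcal P_t\mathcal R\mathcal P_t\|_*\le4\sigma Tp^2$ and $\mathrm{tr}(\mathcal P_t\mathcal R\mathcal P_t)\le2p$. As $\|\mathcal H_{Y_t}\|_2\le2\rho$, it follows that

$$\langle W_t,\mathcal H_{Y_t}W_t\rangle\le\mathrm{tr}(\mathcal H_{Y_t}\mathcal P_t\mathcal R\mathcal P_t)+\epsilon p\le\mathrm{tr}(\mathcal H_{Y_t}\mathcal R)+2\epsilon p.$$

With $E_t=W_t^TW_t-Z$, this gives

$$\langle W_t,\mathcal AW_t\rangle+\langle Y_t,E_t\rangle\le\mathrm{tr}(\mathcal{AR})+7\epsilon p.$$

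We have $\|E_t\|_F\le5p$. The regret bound for projected gradient steps of length $h=\epsilon/(25p)$ [22] shows that, for every symmetric $Y$ with $\|Y\|_2\le\rho$,

$$\frac1T\sum_t\langle Y-Y_t,E_t\rangle\le\frac{\rho^2p}{2hT}+\frac{25p^2h}2\le\epsilon p.$$

All cross terms between $X,W_1,\dots,W_T$ vanish by the definition of $\mathcal N_t$. Averaging over $t$ and maximizing over $Y$ therefore yields

$$\langle W,\mathcal AW\rangle+\rho\|W^TW-Z\|_*\le\mathrm{tr}(\mathcal{AR})+8\epsilon p.$$

Add (3.2) and apply (3.1) to $X+W$. The output is then a $C\epsilon$-global minimizer. Replacing $\epsilon$ by $\epsilon/C$ and using $m\le p^2$ completes the proof. ∎

## 4 Hard sums of heterogeneous quadratic forms

We first describe one group of columns. Let $\theta=1/4$, and let $q\ge4000$ and $K\ge4$ be absolute constants to be fixed in Lemma 4.1. From now on $k$ is a free integer parameter and $\ell=qk$. The $\ell$ columns of a group are divided into $q$ blocks of size $k$.

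Choose the vertices $w_1,\dots,w_q\in\mathbb R^{q-1}$ of a regular simplex, scaled so that

$$w_j^Tw_{j'}=\delta_{jj'}-1/q,\qquad\sum_jw_jw_j^T=I_{q-1}.$$

Let $P_j$ be the orthogonal projector of $\mathbb R^{q-1}\otimes\mathbb R^k$ onto $w_j\otimes\mathbb R^k$. Given $M_1,\dots,M_\ell\in\mathrm{Sym}_d$, assign to a column $i$ of block $j$ the $n$-by-$n$ matrix

$$A_i=\mathrm{Diag}(-KP_j,\,-M_i,\,0).\tag{4.1}$$

For $X\in\mathcal S_{n,\ell}$, denote the first two row blocks by $R=[R_1,\dots,R_q]$ and $Y=[y_1,\dots,y_\ell]$. Up to an additive constant, $\sum_ix_i^TA_ix_i$ equals

$$f(X)=K\Delta(X)-\sum_{i=1}^\ell y_i^TM_iy_i,\qquad\Delta(X)=(q-1)k-\sum_{j=1}^q\|P_jR_j\|_F^2\ge0.\tag{4.2}$$

A *key* is a tuple $s=(O_1,\dots,O_q)$ of orthogonal $k$-by-$k$ matrices. Let $g_1,\dots,g_\ell$ be the columns of $[O_1,\dots,O_q]$. For every key and every $U\in\mathcal S_{d,k}$, the matrix with

$$R_j=w_j\otimes O_j,\qquad y_i=Ug_i/\sqrt q,\tag{4.3}$$

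and all other rows zero is feasible and has $\Delta=0$. This is the Naimark completion of the simplex frame. The next lemma shows that pure noise cannot make $f$ very negative. Its proof is in Appendix B.

**Lemma 4.1.** *The constants $q$ and $K$ can be chosen so that the following holds. If $\ell\le d$ and the $M_i$ are independent GOE matrices, then $f\ge-\theta k/4$ on $\mathcal S_{n,\ell}$ with probability at least $1-Ce^{-cd}$.*

We also need many mutually incoherent keys. Define $E^s=(g_i^Tg_{i'})_{i,i'}-I_\ell$. Every row of $E^s$ has squared norm $q-1$. The following lemma is proved in Appendix C.

**Lemma 4.2.** *For each $\gamma>0$ there is $c>0$ such that, for all large $k$, there is a set $\Sigma$ of at least $e^{ck^2}$ keys with $\|E^s\circ E^{s'}\|_2\le\gamma$ for all distinct $s,s'\in\Sigma$.*

We compare two distributions. Under $\mathbb P_0$, the $M_i=G_i$ are independent GOE matrices. Under $\mathbb P_s$,

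$$M_i=G_i+\frac\theta d\,u_iu_i^T,\qquad u_i=\Xi g_i,\tag{4.4}$$

where $\Xi\in\mathbb R^{d\times k}$ is standard Gaussian and independent of the $G_i$. Under $\mathbb P_s$, the point (4.3) with $U=\mathrm{polar}(\Xi)$ has value close to $-\theta k$.

## 5 A bound on the success probability of every method

**Theorem 5.1.** *There is an absolute constant $\epsilon_0>0$ with the following property. For every $\eta>0$ there are $c,C>0$ such that, for all $1\le p\le n$ and $1\le N\le n^{1-\eta}$,*

$$P_{\mathsf H}(n,p,\epsilon_0,N)\le C\big(N^2e^{-cp^2}+e^{-n^c}\big).$$

Throughout §§5.1–5.3 we take

$$0<\eta\le\tfrac12,\quad\kappa=\eta/40,\quad d=\lfloor n/2\rfloor,\quad N\le n^{1-40\kappa},\quad k_0\le k\le n^\kappa .$$

The set $\Sigma$ comes from Lemma 4.2 with $\gamma=q^{-6/\kappa}$. Constants may depend on $\eta$, and $n$ and $k_0$ are large in terms of $\eta$. A quantity is *negligible* if it is at most $Ce^{-n^c}$.

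### 5.1 The likelihood ratio

Consider a deterministic procedure that, in each of $N$ rounds, multiplies every $M_i$ by an adaptively chosen vector $v_{ti}$. We may assume that $v_{1i},\dots,v_{Ni}$ are orthonormal for each $i$. Set

$$D_{ti}=I_d-\sum_{t'<t}v_{t'i}v_{t'i}^T-\tfrac12v_{ti}v_{ti}^T,\qquad h_{ti}=D_{ti}M_iv_{ti}.$$

By the symmetry of $M_i$, the vector $h_{ti}$ and the earlier answers determine $M_iv_{ti}$.

Given the past, the compression of $G_i$ to the unqueried subspace is still GOE, with the same entry variances. So under $\mathbb P_0$ the vectors $h_{ti}$, $i\le\ell$, are conditionally independent with laws $\mathcal N(0,D_{ti}/d)$. Under $\mathbb P_s$, and given $\Xi$, their means are shifted by $\theta a_{ti}D_{ti}u_i/d$, where $a_{ti}=v_{ti}^Tu_i$. The likelihood ratio of the first $t$ rounds, given $\Xi$, is therefore

$$\mathcal L_t(\Xi)=\exp\sum_{t'\le t}\sum_i\Big(\theta a_{t'i}\,h_{t'i}^Tu_i-\frac{\theta^2}{2d}\,a_{t'i}^2\,u_i^TD_{t'i}u_i\Big).\tag{5.1}$$

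Let $\mathbf V,\mathbf H:\mathbb R^{t\ell}\to\mathbb R^{d\times k}$ map the basis vector with index $(t',i)$ to $v_{t'i}g_i^T$ and $h_{t'i}g_i^T$, respectively. The matrices $v_{t'i}g_i^T$ with $i$ in one block are orthonormal, so $\|\mathbf V\|_2\le\sqrt q$. With $\alpha_i=\sum_{t'\le t}a_{t'i}^2$, we have

$$\sum_{t'\le t}a_{t'i}^2\,u_i^TD_{t'i}u_i=\alpha_i|u_i|^2-\alpha_i^2/2.$$

Consequently,

$$e^{-\|\Xi\|_F^2/2}\mathcal L_t(\Xi)=\exp\Big(-\tfrac12\langle\Xi,\mathcal Q_t\Xi\rangle-d\sum_i\varphi\Big(\frac{\alpha_i}d,\frac{|u_i|^2}d-1\Big)\Big),\tag{5.2}$$

where $\varphi(x,y)=\frac{\theta^2}2(xy-x^2/2)$ and

$$\begin{aligned}\mathcal Q_t&=I-\theta(\mathbf V\mathbf H^T+\mathbf H\mathbf V^T)+\theta^2\mathbf V\mathbf V^T\\&=(I-\theta\mathbf H\mathbf V^T)^T(I-\theta\mathbf H\mathbf V^T)-\theta^2\mathbf V(\mathbf H^T\mathbf H-I)\mathbf V^T.\end{aligned}\tag{5.3}$$

The operator $\mathcal Q_t$ depends only on the key and the first $t$ rounds. Put $\lambda=n^{2\kappa}$. We call the key *hidden at time $t$* if $\mathcal Q_t\succeq\lambda^{-1}I$, and *exposed* otherwise.

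### 5.2 Few keys are exposed

The proof of the next lemma adapts the tensor power argument for nearly orthogonal vectors (see [2]) to powers of a block matrix.

**Lemma 5.2.** *Under $\mathbb P_0$, except with negligible probability, at most $N^3\ell^2$ keys of $\Sigma$ are ever exposed.*

*Proof.* Firstly, let $H$ be the $d$-by-$N\ell$ matrix with columns $h_{ti}$. We claim that, except with negligible probability,

$$\|H^TH-I\|_2\le n^{-19\kappa}.\tag{5.4}$$

Write $h_{ti}=D_{ti}^{1/2}z_{ti}$ with independent $z_{ti}\sim\mathcal N(0,I_d/d)$. The vector $z_{ti}-h_{ti}$ lies in the span of $v_{1i},\dots,v_{ti}$. Its coordinates are the numbers $v_{t'i}^Tz_{ti}$, multiplied by fixed factors in $[0,1]$. These numbers are independent $\mathcal N(0,1/d)$ variables, because $v_{t'i}$ with $t'\le t$ is chosen before $z_{ti}$ is drawn. Apply (F1) to the resulting triangular matrix for each $i$, and to the matrix of all $z_{ti}$. All singular values of $H$ are then within $C\sqrt\ell\,n^{-20\kappa}$ of one, which proves (5.4).

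Secondly, assume (5.4) and fix a time $t$. The matrix $\mathbf H^T\mathbf H-I$ is the entrywise product of a principal submatrix of $H^TH-I$ with a Gram matrix of unit vectors. By Schur's inequality its norm is at most $n^{-19\kappa}$, for every key.

Let $V_i=[v_{1i},\dots,v_{ti}]$, $H_i=[h_{1i},\dots,h_{ti}]$ and $T_{ii'}=V_i^TH_{i'}$. These matrices do not depend on the key, and $\sum_{i'}T_{ii'}T_{ii'}^T\preceq2I_t$. Since $\theta=1/4$, the matrices $S_{ii'}=\theta(I-\theta T_{ii})^{-1}T_{ii'}$ satisfy

$$\sum_{i'}S_{ii'}S_{ii'}^T\preceq I_t.\tag{5.5}$$

The blocks of $\mathbf V^T\mathbf H$ are $(g_i^Tg_{i'})T_{ii'}$. Therefore

$$I-\theta\mathbf V^T\mathbf H=\mathrm{Diag}(I-\theta T_{ii})\,(I-S(s)),\qquad S(s)=\big(E^s_{ii'}S_{ii'}\big)_{i,i'},\tag{5.6}$$

and $\|S(s)\|_2\le\frac12(\sqrt{2q}+\sqrt2)\le q$.

Thirdly, let $r=\lceil3\log(N\ell)/\log(1/\gamma)\rceil$, so that

$$\gamma^r\le(N\ell)^{-3},\qquad q^r\le q(N\ell)^{\kappa/2}.$$

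Block row $i$ of $S(s)^r$ equals $\sum_\pi e_\pi^sS_\pi$, where $\pi=(i,i_1,\dots,i_r)$ runs over the paths starting at $i$. Here $e_\pi^s=E^s_{ii_1}\cdots E^s_{i_{r-1}i_r}$, and $S_\pi$ is the product $S_{ii_1}\cdots S_{i_{r-1}i_r}$ placed in block column $i_r$. Repeated use of (5.5) gives $\sum_\pi\|S_\pi\|_F^2\le t$. The coefficient vectors satisfy

$$\langle e^s,e^{s'}\rangle=\big((E^s\circ E^{s'})^r\mathbf 1\big)_i .$$

This equals $(q-1)^r$ if $s=s'$, and is at most $\sqrt\ell\,\gamma^r$ in absolute value otherwise. For any set $\Sigma'\subset\Sigma$ of $(N\ell)^2$ keys, the Gram matrix of the $e^s$ thus has norm at most $2q^r$. Summing over the block rows, we obtain

$$\sum_{s\in\Sigma'}\|S(s)^r\|_F^2\le2q^rN\ell<\tfrac14(N\ell)^2,$$

where the last inequality uses $k\ge k_0$. Hence fewer than $(N\ell)^2$ keys have $\|S(s)^r\|_2>1/2$.

For every other key, $\|(I-S(s))^{-1}\|_2\le2q^r$. By (5.6) and the identity

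$$(I-\theta\mathbf H\mathbf V^T)^{-1}=I+\theta\mathbf H(I-\theta\mathbf V^T\mathbf H)^{-1}\mathbf V^T,$$

the inverse on the left has norm at most $Cn^{\kappa/2}$. Then (5.3) gives $\mathcal Q_t\succeq(cn^{-\kappa}-Cn^{-19\kappa})I\succeq\lambda^{-1}I$, so the key is hidden at time $t$. Summing over $t$ completes the proof. ∎

### 5.3 Comparison of the two distributions

Fix a key $s$. Let $\tau$ be the first time at which it is exposed, or $\tau=N$ if there is no such time.

**Lemma 5.3.** *If an event $\mathcal E$ is determined by the first $\tau$ rounds, then $\mathbb P_s(\mathcal E)\le\sqrt{2\,\mathbb P_0(\mathcal E)}$ up to a negligible additive term.*

*Proof.* Set $\omega=n^{-4\kappa}$, and let $\mathcal T_t$ be the set of all $\Xi$ such that

$$\big||u_i|^2/d-1\big|\le\omega,\qquad|a_{t'i}|\le\lambda\qquad(i\le\ell,\ t'\le t).$$

The set $\mathcal T_{t+1}$ is known after $t$ rounds. Define $L_t=\mathbb E_\Xi[\mathcal L_t(\Xi)\mathbf 1_{\mathcal T_t}]$, where $\mathbb E_\Xi$ is the standard Gaussian expectation.

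Let $\tilde\varphi$ be obtained from $\varphi$ by clipping both arguments to $[-\omega,\omega]$. Define $\tilde{\mathcal L}_t$ by (5.2) with $\tilde\varphi$ in place of $\varphi$. Since $N\lambda^2/d\le\omega$, we have $\tilde{\mathcal L}_t=\mathcal L_t$ on $\mathcal T_t$. For $t<\tau$, put $Z_t=\mathbb E_\Xi\tilde{\mathcal L}_t$, and let $\mu$ be the probability measure with density $\tilde{\mathcal L}_t/Z_t$ relative to the Gaussian law.

Firstly, we show that linear functionals are sub-Gaussian under $\mu$. The gradient of the negative logarithm of its Lebesgue density has the form

$$\mathcal Q_t\Xi+\sum_{\nu=1}^{2\ell}c_\nu(\Xi)\,\mathcal P_\nu\Xi,\qquad|c_\nu|\le\omega.$$

Here the $\mathcal P_\nu$ are the fixed orthogonal projectors $\Xi\mapsto\Xi g_ig_i^T$ and $\Xi\mapsto V_iV_i^T\Xi g_ig_i^T$. For even $j$, let

$$m_j=\sup_{\|W\|_F=1}\mathbb E_\mu\langle W,\Xi\rangle^j,$$

which is finite because $\tilde\varphi$ is bounded. Integrate $\langle W,\Xi\rangle^{j-1}$ by parts in the direction $\mathcal Q_t^{-1}W$, whose norm is at most $\lambda$. Hölder's inequality gives

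$$m_j\le(j-1)\lambda\,m_{j-2}+2\ell\omega\lambda\,m_j.$$

As $2\ell\omega\lambda\le2qn^{-\kappa}\le1/2$, the $m_j$ are bounded by the moments of $\mathcal N(0,2\lambda)$. Thus, for $\|W\|_F=1$,

$$\mathbb E_\mu\langle W,\Xi\rangle^2\le2\lambda,\qquad\mu(|\langle W,\Xi\rangle|>x)\le2e^{-x^2/(4\lambda)}.\tag{5.7}$$

Secondly, we show that

$$\mu(\mathcal T_{t+1}^c)\le\xi:=e^{-n^\kappa}.\tag{5.8}$$

The conditions on the $a_{t'i}$ follow from (5.7) and a union bound. For the norms, write $\Xi=\Xi_1+\Xi_2$, where the columns of $\Xi_1$ lie in the span of all $v_{t'i},h_{t'i}$ with $t'\le t$, and the columns of $\Xi_2$ are orthogonal to that span. Applying (5.7) in an orthonormal basis gives

$$\|\Xi_1\|_F^2\le2N\ell k\lambda^2\le Cn^{1-34\kappa}$$

except with probability $4N\ell k\,e^{-\lambda/4}$.

Condition on such a $\Xi_1$. The operator $\mathcal Q_t$ acts as the identity on $\Xi_2$, and

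$$\Big|d\sum_i\tilde\varphi\Big|\le\tfrac12\sum_i\alpha_i\le\tfrac q2\|\Xi_1\|_F^2 .$$

So the conditional density of $\Xi_2$ relative to the standard Gaussian law is at most $\exp(Cn^{1-34\kappa})$. Under the Gaussian law, the event $\big||\Xi_2g_i|^2/d-1\big|>\omega/2$ has probability at most $2\exp(-cn^{1-8\kappa})$. Since also $\|\Xi_1\|_F^2/d\le\omega/2$, this proves (5.8). In particular, $L_t=Z_t\,\mu(\mathcal T_t)\ge Z_t/2$.

Thirdly, we bound the second moment of $L_\tau$. Let $\Xi,\Xi'$ be independent with law $\mu$, and let $\chi$ be the indicator that both lie in $\mathcal T_{t+1}$. Integrating (5.1) over round $t+1$ gives

$$\mathbb E_0[L_{t+1}^2\mid\text{first $t$ rounds}]=Z_t^2\,\mathbb E[\chi e^J],\qquad J=\frac{\theta^2}d\sum_ia_ia_i'\,u_i^TD_iu_i',$$

where the index $t+1$ is omitted from $a_i$, $a_i'$ and $D_i$. We use $e^J\le1+J+J^2e^{|J|}$. The constant term contributes at most $L_t^2$. By (5.7) and the Cauchy–Schwarz inequality,

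$$\mathbb E[\chi J]=\frac{\theta^2}d\sum_i\big|D_i^{1/2}\,\mathbb E_\mu[\mathbf 1_{\mathcal T_{t+1}}a_iu_i]\big|^2\le\frac{4\ell\lambda^2}d.$$

When $\chi=1$, we have $|u_i'|\le\sqrt{2d}$ and

$$|J|\le\frac{\lambda^2}d\sum_i|\langle\Xi,D_iu_i'g_i^T\rangle|.$$

For fixed $\Xi'\in\mathcal T_{t+1}$, (5.7) shows that the right-hand side has sub-Gaussian norm at most $C\ell\lambda^2\sqrt{\lambda/d}\le Cn^{6\kappa-1/2}$, which tends to zero. Hence $\mathbb E[\chi J^2e^{|J|}]\le Cn^{12\kappa-1}$. On the event $t<\tau$, it follows that

$$\mathbb E_0[L_{t+1}^2\mid\text{first $t$ rounds}]\le(1+Cn^{12\kappa-1})L_t^2.$$

Since $L_0\le1$ and $N\le n^{1-40\kappa}$, we get $\mathbb E_0L_\tau^2\le2$.

Finally, (5.8) and $\mathbb E_0L_t\le1$ give

$$\mathbb P_s(t<\tau,\ \Xi\in\mathcal T_t\setminus\mathcal T_{t+1})=\mathbb E_0\big[\mathbf 1_{t<\tau}\,Z_t\,\mu(\mathcal T_t\setminus\mathcal T_{t+1})\big]\le2\xi.$$

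Also $\mathbb P_s(\Xi\notin\mathcal T_0)\le\xi$. Therefore $\mathbb P_s(\mathcal E)\le\mathbb E_0[L_\tau\mathbf 1_{\mathcal E}]+(2N+1)\xi$, and the Cauchy–Schwarz inequality completes the proof. ∎

### 5.4 Proof of the main theorem and the threshold

*Proof of Theorem 5.1.* By enlarging $C$, we may assume that $p$ and $n$ are large. By adding one evaluation and decreasing $\eta$, we may assume that the method evaluates its own output. Set

$$k=\min\{\lfloor p/(2q)\rfloor,\lfloor n^\kappa\rfloor\},\qquad b=\lfloor p/(2\ell)\rfloor,$$

so that $p/(4q)\le bk\le p/(2q)$.

Use $b$ groups of $\ell$ columns of the form (4.1), and set $A_i=0$ for the remaining columns. Each group has its own $(q-1)k$ rows for the block $R$, while all groups share the $d$ rows of $Y$. This takes at most $n$ rows. Independently for each group, draw a key uniformly from $\Sigma$ and then draw the matrices (4.4). Let $f_1,\dots,f_b$ be the functions (4.2) of the groups, and let $\mathcal F=K^{-1}\sum_ix_i^TA_ix_i$.

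Place the $b$ matrices $\Xi$ side by side. By (F1), all singular values of this $d$-by-$bk$ matrix lie in $[(1-3/\sqrt q)\sqrt d,\,(1+3/\sqrt q)\sqrt d]$, except with negligible probability. Use the $b$ column blocks of its polar factor as the matrices $U$ in (4.3). This gives $b\ell$ orthonormal columns, which extend to a point of $\mathcal S_{n,p}$.

At this point the spikes contribute at most $-0.9\,\theta bk$ to $\sum_\beta f_\beta$. The matrices $G_i$ contribute a centered Gaussian variable of variance $2bk/(qd)$. Thus, with probability at least $1/2$, all $\|M_i\|_2\le4$ and

$$\mathcal F\in\mathsf H,\qquad\min_{\mathcal S_{n,p}}\sum_\beta f_\beta\le-\tfrac34\theta bk.\tag{5.9}$$

Let $\epsilon_0=\theta/(16qK)$. Under (5.9), every $\epsilon_0$-global minimizer has $\sum_\beta f_\beta\le-\theta bk/2$. So it has $f_\beta\le-\theta k/2$ for some $\beta$.

Fix $\beta$, the random numbers of the method and the data of all other groups. The method then becomes a procedure as in §5.1. Let $\mathcal E_s$ be the event that the key $s$ is ever exposed or that the output has $f_\beta\le-\theta k/2$. This event is determined by the first $\tau$ rounds. Up to negligible terms, Lemmas 4.1 and 5.2 give

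$$\frac1{|\Sigma|}\sum_s\mathbb P_0(\mathcal E_s)\le N^3\ell^2e^{-ck^2},$$

and then Lemma 5.3 and Jensen's inequality give

$$\frac1{|\Sigma|}\sum_s\mathbb P_s(\mathcal E_s)\le2N^{3/2}\ell\,e^{-ck^2/2}.$$

Take a union bound over the groups and condition on (5.9). It follows that, on some $\mathcal F\in\mathsf H$, the method succeeds with probability at most $4N^{3/2}p\,e^{-ck^2/2}$ plus a negligible term. If $k=\lfloor p/(2q)\rfloor$, the first term is at most $CN^2e^{-c'p^2}$. If $k=\lfloor n^\kappa\rfloor$, it is negligible. ∎

Let $N_{\mathsf C}(n,p,\epsilon)$ be the least $N$ with $P_{\mathsf C}(n,p,\epsilon,N)\ge2/3$.

**Corollary 5.4.** *Fix $0<\epsilon\le\epsilon_0$, and let $n\to\infty$ with $p=p(n)\le n$.*

*(i) If $p=o(\sqrt{\log n})$, then $N_{\mathsf H}\le N_{\mathsf Q}\le n^{o(1)}$.*

*(ii) If $p/\sqrt{\log n}\to\infty$, then $n^{1-o(1)}\le N_{\mathsf H}\le n$.*

*(iii) There are $c,C>0$, depending only on $\epsilon$, such that*
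$$e^{-Cp^2}\le P_{\mathsf Q}(n,p,\epsilon,N)\le P_{\mathsf H}(n,p,\epsilon,N)\le e^{-cp^2}$$
*whenever $Cp^3\log n\le N\le\sqrt n$ and $C\sqrt{\log N}\le p\le n^c$.*

*Proof.* For (i), run Algorithm 3.1 independently $e^{O(p^2)}$ times and keep the best output. For (ii), Theorem 5.1 shows that $P_{\mathsf H}\to0$ when $N\le n^{1-\eta}$, for every fixed $\eta$. On the other hand, the gradients at the $n$ points $e_j\mathbf 1^T$ determine all the $A_i$. Statement (iii) combines Theorem 3.3 with Theorem 5.1 for $\eta=1/2$. ∎

## 6 Conclusion

We have determined the order of the exponent in the best success probability that a gradient-based method can guarantee for quadratic optimization on the Stiefel manifold. In the range of Corollary 5.4(iii) this probability is $e^{-\Theta(p^2)}$, and a subspace scheme attains it, in line with the suggestion in [13]. Once $p\gg\sqrt{\log n}$, no choice of retraction, direction or stepsize solves every instance of (1.2) reliably with $n^{1-\eta}$ evaluations.

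These are worst-case statements about the number of evaluations. They do not rank the classical schemes on a particular instance, and they are consistent with the good results reported in [13] for structured data. We have not optimized $\epsilon_0$ or the dependence on $\epsilon$. The precise complexity when $p$ is a constant multiple of $\sqrt{\log n}$ remains open.

## Appendix A Proof of Lemma 3.2

Write $\mathcal H=\mathcal H_\Lambda$, so that $\|\mathcal H\|_2\le3\rho$. By Lemma 3.1,

$$(\mathcal H+4\epsilon I)X_*=-B+E,\qquad\|E\|_F\le\epsilon^3\sqrt{2p}.$$

Let $\mathcal U'\subset\mathcal U$ be the spectral subspaces of $\mathcal H$ for the eigenvalues below $-3\epsilon$ and below $-2\epsilon$, respectively. Then $\dim\mathcal U\le k$.

Let $\Omega$ be the matrix whose columns are the vectorized $\Omega_i$. Its projection onto $\mathcal U$ is standard Gaussian with $k+2$ columns. By the inverse Wishart formula, the squared Frobenius norm of the pseudoinverse of this projection has mean at most $k$. Also $\mathbb E\|\Omega\|_F^2=np(k+2)$. By the Cauchy–Schwarz and Markov inequalities, the following holds with probability at least $3/4$: every $u\in\mathcal U$ is the projection of some $z\in\mathrm{range}\,\Omega$ with $\|z\|_F\le4(k+2)\sqrt{np}\,\|u\|_F$.

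Shifted Chebyshev polynomials provide $\chi$ and $\psi_0$ of degree at most $D/3$ such that

- $|\chi(x)-(x+4\epsilon)^{-1}|\le\epsilon^2$ on $[-3\epsilon,3\rho]$;
- $\psi_0\ge1$ on $(-\infty,-3\epsilon]$, and $|\psi_0|\le\epsilon^4/(k\sqrt{np})$ on $[-2\epsilon,3\rho]$.

Put $\psi=(1+\chi^2)\psi_0$, so that $\psi\ge\max\{1,|\chi|\}$ on $(-\infty,-3\epsilon]$. Let $u\in\mathcal U'$ be such that $\psi(\mathcal H)u$ is the projection of $X_*+\chi(\mathcal H)B$ onto $\mathcal U'$. Then $\|u\|_F\le3\sqrt p$. Take $z$ as above, and set

$$\tilde X=\psi(\mathcal H)z-\chi(\mathcal H)B\in\mathcal K.$$

The components of $\tilde X$ and $X_*$ in $\mathcal U'$ agree. On the orthogonal complement of $\mathcal U'$, we have $X_*=(\mathcal H+4\epsilon I)^{-1}(E-B)$, which is within $C\epsilon^2\sqrt p$ of $-\chi(\mathcal H)B$. Since $z-u\perp\mathcal U$, the component of $\psi(\mathcal H)z$ in that complement also has norm at most $C\epsilon^2\sqrt p$. ∎

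## Appendix B Proof of Lemma 4.1

By (F1), we may work on the event that all $\|M_i\|_2\le3$. We first bound

$$\zeta(U,g)=\frac1q\sum_{i=1}^\ell(Ug_i)^TM_i(Ug_i)$$

over all $U\in\mathbb R^{d\times k}$ with $\|U\|_2\le1$ and all unit vectors $g_i\in\mathbb R^k$. Take $\theta/100$-nets for $U$, in the spectral norm, and for each $g_i$. Their product has at most $e^{Cdk}$ points, where $C$ does not depend on $q$ because $\ell\le d$. Passing to the net changes $\zeta$ by at most $0.12\,\theta k$.

At each net point, $\zeta$ is centered Gaussian with variance at most $2k/(qd)$. It exceeds $\theta k/16$ with probability at most $\exp(-\theta^2qdk/1024)$. Fix $q$ large enough for a union bound. Then, with probability at least $1-Ce^{-cd}$,

$$\sup\zeta\le0.19\,\theta k.\tag{B.1}$$

From now on constants may depend on $q$. Let $X\in\mathcal S_{n,\ell}$ have $\Delta(X)=\delta k$ with $\delta\le1$. Write $P_jR_j=w_j\otimes Z_j$ and $R'=[P_1R_1,\dots,P_qR_q]$. Since $RR^T\preceq I$,

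$$\Delta(X)=\|I-RR^T\|_*+\|R-R'\|_F^2.$$

It follows that

$$\Big\|\sum_jw_jw_j^T\otimes(Z_jZ_j^T-I_k)\Big\|_*=\|R'R'^T-I\|_*\le C\delta^{1/2}k.$$

The matrices $w_jw_j^T$ are linearly independent, because their Gram matrix is $(1-2/q)I+q^{-2}\mathbf 1\mathbf 1^T$. Hence $\|Z_jZ_j^T-I_k\|_*\le C\delta^{1/2}k$ for each $j$. With $O_j=\mathrm{polar}(Z_j)$ and $\bar R=[w_1\otimes O_1,\dots,w_q\otimes O_q]$, we obtain

$$\|R-\bar R\|_F\le C\delta^{1/4}\sqrt k.$$

Put $Q=[O_1,\dots,O_q]/\sqrt q$. Then $\Pi=Q^TQ=I_\ell-\bar R^T\bar R$ is an orthogonal projector. From $Y^TY\preceq I_\ell-R^TR$ we get

$$\|Y-Y\Pi\|_F^2\le\|R^TR-\bar R^T\bar R\|_*\le C\delta^{1/4}k.$$

The columns of $Y\Pi$ are $Ug_i/\sqrt q$, where $U=YQ^T$ has norm at most one. So (B.1) yields

$$\sum_iy_i^TM_iy_i\le0.19\,\theta k+C\delta^{1/8}k.$$

Choose $\delta_0\in(0,1]$ such that the right-hand side is at most $\theta k/4$ for $\delta\le\delta_0$, and set $K=3q/\delta_0$. If $\Delta(X)\le\delta_0k$, then $f(X)\ge-\theta k/4$. Otherwise $f(X)\ge K\delta_0k-3\ell=0$. ∎

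## Appendix C Proof of Lemma 4.2

The nonzero blocks of $E^s$ are the matrices $O_j^TO_{j'}$ with $j\ne j'$. Call a key *spread* if each such block $O$ satisfies $k^2\sum_{a,a'}O_{aa'}^8\le210q^2$. An entry of a Haar matrix has eighth moment at most $105/k^4$. So a key made of independent Haar matrices is spread with probability at least $1/2$.

Let $O$ and $O'$ be corresponding blocks of two keys. Split $O=O^\flat+O^\sharp$, where $O^\sharp$ contains the entries larger than $L/\sqrt k$ in absolute value. If both keys are spread, then

$$\|O^\sharp\circ O'\|_F^4\le\sum(O^\sharp_{aa'})^4\sum(O'_{aa'})^4\le(210q^2)^{3/2}L^{-4}.$$

Fix $L$ so that this gives $\|O^\sharp\circ O'\|_2\le\gamma/(2q)$.

Now fix the first key and let the second consist of independent Haar matrices, so that $O'$ is Haar distributed. For unit vectors $x$ and $y$,

$$x^T(O^\flat\circ O')y=\langle O',O^\flat\circ xy^T\rangle,\qquad\|O^\flat\circ xy^T\|_F\le L/\sqrt k.$$

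By (F2) and a union bound over two $1/4$-nets of the unit sphere,

$$\Pr\big(\|O^\flat\circ O'\|_2>\gamma/(2q)\big)\le C\,9^{2k}e^{-c_1k^2},$$

where $c_1>0$ depends only on $\gamma$ and $q$.

Choose spread keys one at a time. For large $k$, as long as fewer than $e^{c_1k^2/2}$ have been chosen, a random key has positive probability of being spread and of satisfying $\|O\circ O'\|_2\le\gamma/q$ for every block of every earlier key. A $q$-by-$q$ block matrix whose blocks have norm at most $\gamma/q$ has norm at most $\gamma$. ∎

## References

1. P.-A. Absil, R. Mahony, R. Sepulchre: *Optimization Algorithms on Matrix Manifolds*. Princeton University Press (2008)
2. N. Alon: Perturbed identity matrices have high rank: proof and applications. Combin. Probab. Comput. 18 (2009)
3. J. Balogh, T. Csendes, T. Rapcsák: Some global optimization problems on Stiefel manifolds. J. Global Optim. 30 (2004)
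4. A. Barvinok: Feasibility testing for systems of real quadratic equations. Discrete Comput. Geom. 10 (1993)
5. D. Bienstock: A note on polynomial solvability of the CDT problem. SIAM J. Optim. 26 (2016)
6. M. Bolla, G. Michaletzky, G. Tusnády, M. Ziermann: Extrema of sums of heterogeneous quadratic forms. Linear Algebra Appl. 269 (1998)
7. N. Boumal, P.-A. Absil, C. Cartis: Global rates of convergence for nonconvex optimization on manifolds. IMA J. Numer. Anal. 39 (2019)
8. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth: The gradient complexity of linear regression. COLT (2020)
9. Y. Carmon, J. C. Duchi: Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. NeurIPS (2018)
10. K. R. Davidson, S. J. Szarek: Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, vol. 1 (2001)
11. K. Gilman, S. Burer, L. Balzano: A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold. arXiv:2205.13653
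12. E. Hazan, T. Koren: A linear-time algorithm for trust region problems. Math. Program. 158 (2016)
13. B. Jiang, Y.-H. Dai: A framework of constraint preserving update schemes for optimization on Stiefel manifold. Math. Program. 153 (2015); arXiv:1301.0172
14. J. Kuczyński, H. Woźniakowski: Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl. 13 (1992)
15. Z. Lai, L.-H. Lim, T. Tang: Stiefel optimization is NP-hard. arXiv:2507.02839
16. E. Meckes: *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press (2019)
17. C. Musco, C. Musco: Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NeurIPS (2015)
18. M. Simchowitz, A. El Alaoui, B. Recht: Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC (2018)
19. T. Tang, Y. Khoo, Z. Lai, L.-H. Lim: Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time. arXiv:2611.37748
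20. A. L. Wang, F. Kılınç-Karzan: The generalized trust region subproblem: solution complexity and convex hull results. arXiv:1907.08843
21. Z. Wen, W. Yin: A feasible method for optimization with orthogonality constraints. Math. Program. 142 (2013)
22. M. Zinkevich: Online convex programming and generalized infinitesimal gradient ascent. ICML (2003)
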